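# Earning and Learning with Varying Cost: Optimal Regret without Arm Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm observes a continuously distributed cost in each period and then selects one of $K$ prices whose expected demands are unknown. Zhong, Hong and Liu (2021) proved an $\mathcal O((\log T)^2)$ regret bound for this problem under an arm optimality assumption, which excludes prices that just touch the optimal profit curve. We determine what can be achieved without that assumption. For every price menu we find the minimax regret up to a constant factor. For $K$ evenly spaced prices it is $\min\{K^{4/3}T^{1/3},\sqrt{KT}\}$. It is attained by a policy whose only input is the menu, and the same policy has regret $\mathcal O(\log T)$ under the original assumptions. We then show that, for each $\alpha\in[1/3,1/2]$, the best growth rate that a policy with worst-case regret $\mathcal O(T^\alpha)$ can guarantee at every fixed instance is of order $\sum_{t\le T}t^{-2\alpha}$. In particular, logarithmic regret is attainable at every instance, and its cost is a rise in worst-case regret from $T^{1/3}$ to $\sqrt T$.

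*Key words:* earning and learning; varying cost; multi-armed bandit; arm optimality; minimax regret

## 1. Introduction

A firm that does not know its demand function has to learn it from the prices it charges. If its unit cost moves over time, as it does for a grocer or an importer, much of this learning is free. Different costs call for different prices, and the demand observed at a price remains informative after the cost has changed.

Zhong et al. (2021) formalized this observation for a menu of $K$ prices. Their main result for continuous costs, their Theorem 2, states that an upper confidence bound (UCB) policy has regret $\mathcal O((\log T)^2)$ over $T$ periods. It assumes *arm optimality*: each price is either the best one on an interval of costs or worse than the best by a fixed amount at all costs. The hidden constant depends on these unknown intervals and gaps, and lower bounds are left open.

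A firm cannot verify this assumption in advance. Suppose, for example, that the prices are 4 and 7, the cost ranges over $[0,4]$, and the two prices bring the same expected revenue. The lower price ties with the higher one at cost zero and loses elsewhere. We call such a price *tangent*. Each price on a fine menu can win only by a small amount, so nearly tangent prices are to be expected.

These prices change the order of the regret. Informally, ignoring a price that is $\delta$ better than tangent loses about $\delta^2T$. Detecting it takes about $\delta^{-2}$ trials. If the price is in fact tangent, then $n$ trials placed at the most favorable costs lose about $n^2/T$. The two losses balance at $T^{1/3}$. A firm can experiment less, and do better at tangent instances, but it then does worse at their neighbors. In this paper we turn both observations into matching upper and lower bounds.

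Section 2 reviews related work and lists our contributions. Section 3 gives the model and two policies, section 4 states the regret bounds, and section 5 concludes. All proofs are in the appendix.

## 2. Literature Review and Contributions

We draw on work in dynamic pricing and on the multi-armed bandit (MAB) problem.

### 2.1. Dynamic Pricing with Demand Learning

Pricing from a finite menu with unknown demand goes back to Rothschild (1974). For continuous prices and parametric demand, Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) proved $\sqrt T$ lower bounds by comparing the cost of gathering information with the cost of lacking it. Our Theorem 4 uses the same principle.

The closest work is Zhong et al. (2021), whose model we adopt. Besides their UCB policy, they give a forced sampling policy with regret $\mathcal O(\log T)$. That policy needs an input that depends on the unknown profit gaps.

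### 2.2. The MAB Problem

For linear bandits with covariates, Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020) obtain logarithmic regret in fixed dimension by forced sampling, under margin and arm optimality conditions. Bastani et al. (2021) obtain it with a greedy policy under covariate diversity. Song and Zhou (2022) show that LinUCB can incur regret of order $(\log T)^2$, and they recover $\log T$ by truncating its exploration. They too assume that each arm wins by a fixed amount with positive probability. Hao et al. (2020) find the optimal logarithmic constant for finitely many contexts.

Two lines of work apply without arm optimality. The first lets an observation in one context inform all others (Sakulkar and Krishnamachari 2016, Balseiro et al. 2019). The latter paper gives regret $\sqrt{KT}$ up to logarithms. The second is nonparametric. For Lipschitz rewards, a scalar covariate and margin exponent one, the policy of Perchet and Rigollet (2013) has regret $\mathcal O(T^{1/3})$, with a constant depending on $K$ and the margin constant. It assumes a known horizon and i.i.d. covariates whose density is bounded above and below. The exponent $1/3$ is therefore not new as an upper bound. These results do not show that it is necessary when each price has a single unknown parameter, nor how the regret depends on the menu.

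Several of our tools are borrowed. A bonus that vanishes at a target sample size comes from MOSS (Audibert and Bubeck 2009) and its anytime version (Degenne and Perchet 2016). Arm-specific targets appear in Lattimore (2015). The square-root scale is the classical variance-stabilizing transformation. The trade-off in section 4.3 is analogous to the cost of superefficiency in estimation (Brown and Low 1996).

### 2.3. Our Contributions

To our knowledge, the following results are new.

- First, we give a finite-time bound for every menu and all bounded demands, requiring neither arm optimality nor a lower bound on the cost density. The same tuning-free policy improves $(\log T)^2$ to $\log T$ under the original assumptions (Theorem 1).
- Second, we prove a matching lower bound for every menu, with no logarithmic gap in $K$ or $T$ (Theorem 2).
- Third, we determine the trade-off between worst-case regret and regret at a fixed instance, again with no logarithmic gap (Theorems 3 and 4). At one end is a policy with regret $\mathcal O(\log T)$ at every instance and the smallest worst-case order compatible with that property.

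## 3. Problem Formulation and Pricing Policies

The menu is $0<p_1<\dots<p_K$, with $K\ge2$ and $\mathbb K=\{1,\dots,K\}$. Demands are nonnegative and bounded, and we choose units so that they lie in $[0,1]$ and $p_K\le1$. The $n$th use of $p_k$ produces demand $D_k^n$. These variables are independent, and for each $k$ they are identically distributed with unknown mean $d_k$. We call the array $(D_k^n)$ the *demand table*.

In period $t$ the firm observes a cost $c_t$, chooses an index $I_t$, and observes the demand. Costs lie in a known nondegenerate interval $\mathbb C=[\underline c,\bar c]\subseteq[0,p_1]$. (The restriction $c\le p_1$ is also implicit in Lemma 1 of Zhong et al.) Let $\mathscr F_{t-1}$ be the history before $c_t$ is observed. Given $\mathscr F_{t-1}$, the cost $c_t$ is independent of the demand table and has density $f(c\mid\mathscr F_{t-1})$. Costs may thus be serially dependent. Let $\mathscr G_{t-1}$ be generated by $\mathscr F_{t-1}$ and the table.

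Write $\mu_k(c)=d_k(p_k-c)$, $\mu_S=\max_{k\in S}\mu_k$ for $S\subseteq\mathbb K$, $\mu_*=\mu_{\mathbb K}$, and $\Delta_k=\mu_*-\mu_k$. The regret is
$$\mathbf R(T)=\sum_{t=1}^T\mathbb E\,\Delta_{I_t}(c_t).$$
A price is *inferior* if it is not the unique best price at any $c\in\mathbb C$. We number the assumptions as Zhong et al. do, and impose each only where stated.

**ASSUMPTION 1 (Positive density).** *For some $\underline F>0$, $f(c\mid\mathscr F_{t-1})\ge\underline F$ for all $c\in\mathbb C$ and all $t$.*

**ASSUMPTION 2 (Arm optimality).** *Every inferior price $p_k$ has $\min_{\mathbb C}\Delta_k>0$.*

**ASSUMPTION 3 (Finite density).** *For some $\xi$, $f(c\mid\mathscr F_{t-1})\le\xi$ for all $c\in\mathbb C$ and all $t$.*

We write $|\cdot|$ for the length of a set of costs. Since $|\mathbb C|\le1$, we have $\xi\ge1$. An inferior price with $\min_{\mathbb C}\Delta_k=0$ is called *tangent*, so Assumption 2 says that no price is tangent.

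Let $g_k=\min_{j\ne k}|p_j-p_k|$. Let $r_k\in\{1,\dots,K\}$ be the rank of $g_k$ in increasing order, with ties broken arbitrarily. Define
$$N_k(t)=\min\Big\{\Big(\frac t{g_k}\Big)^{2/3},\ \frac t{r_k}\Big\},\qquad \Psi(T)=\sum_{k=1}^K\sqrt{N_k(T)}=\sum_{k=1}^K\min\Big\{\Big(\frac T{g_k}\Big)^{1/3},\sqrt{\frac T{r_k}}\Big\}.$$
The number $N_k(t)$ is a target sample size for $p_k$, and $\Psi(T)$ will turn out to be the minimax rate.

Put $x_k=\sqrt{d_k}$ and $\bar x_{k,n}=(n^{-1}\sum_{i\le n}D_k^i)^{1/2}$. Let $T_k(t)$ count the uses of $p_k$ in the first $t$ periods. With $\log^+=\max\{\log,0\}$, define
$$b_{k,t}(n)=\sqrt{\frac{10\log^+(N_k(t)/n)}n},\qquad Y_{k,t}=\bar x_{k,n}+b_{k,t}(n)\ \text{ for }n=T_k(t-1).$$
The profit index is $\hat\mu_{k,t}(c)=Y_{k,t}^2(p_k-c)$, and $\hat\mu_{S,t}=\max_{k\in S}\hat\mu_{k,t}$.

> **Algorithm 1: Target-UCB Policy**
>
> For $t\le K$, choose $I_t=t$.
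>
> For $t>K$, choose $I_t\in\arg\max_{k\in\mathbb K}\hat\mu_{k,t}(c_t)$.

The second policy has a parameter $\alpha\in(1/3,1/2]$, the worst-case exponent that the firm is willing to accept. It tries a rarely used price only in a small window around that price's most favorable cost. The window widens as evidence for the price accumulates.

Let $S_t=\{k:T_k(t-1)\ge t^{3/4}\}$. If $S_t\neq\emptyset$, then for $k\notin S_t$ and $n=T_k(t-1)$ set
$$v_{k,t}=\max_{c\in\mathbb C}\Big(\bar x_{k,n}\sqrt{p_k-c}-\sqrt{\hat\mu_{S_t,t}(c)}\Big)^+,\qquad \rho_{k,t}=\frac{(1+nv_{k,t}^2)^3}{\max\{t^\alpha,\ nt^{2\alpha-1}\}}.$$
Let $\hat z_{k,t}$ be the smallest maximizer of $\hat\mu_{k,t}-\hat\mu_{S_t,t}$ on $\mathbb C$, and define
$$O_{k,t}=\{c\in\mathbb C:\hat\mu_{k,t}(c)>\hat\mu_{S_t,t}(c)\},\qquad W_{k,t}=\{c\in O_{k,t}:|c-\hat z_{k,t}|\le\rho_{k,t}\}.$$
Call period $t>K$ *restricted* if $S_t\ne\emptyset$ and $T_k(t-1)v_{k,t}^2\le(\log t)^2$ for all $k\notin S_t$.

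> **Algorithm 2: Window Policy**
>
> If period $t$ is not restricted, choose as in Algorithm 1.
>
> If it is restricted, choose uniformly at random from $\{k\notin S_t:c_t\in W_{k,t}\}$. If that set is empty, choose $I_t\in\arg\max_{k\in S_t}\hat\mu_{k,t}(c_t)$.

Neither policy uses $T$, $\xi$, $\underline F$ or any profit gap. The function $\hat\mu_{k,t}-\hat\mu_{S_t,t}$ is concave, so $O_{k,t}$ is either empty or an interval containing $\hat z_{k,t}$. Under Assumption 1, Algorithm 2 therefore satisfies, in a restricted period,
$$\mathbb P(I_t=k\mid\mathscr G_{t-1})\ge\frac{\underline F}K\min\{\rho_{k,t},|O_{k,t}|\}\qquad(k\notin S_t).\tag{1}$$

## 4. Regret Analysis

Unless we say otherwise, $\lesssim$ hides an absolute constant, while $\mathcal O(\cdot)$ may hide a constant that depends on the instance. The estimation errors are measured by the following functions of the demand table:
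$$Z_{k,n}=\sqrt n\,|\bar x_{k,n}-x_k|,\qquad H_k(m)=\sup_{n\ge m}|\bar x_{k,n}-x_k|,$$
$$\varepsilon_{k,t}=\max\Big\{H_k(N_k(t)),\ \sup_{n\ge1}\big(x_k-\bar x_{k,n}-b_{k,t}(n)\big)\Big\}.$$
Thus $Y_{k,t}\ge x_k-\varepsilon_{k,t}$ always, and $|Y_{k,t}-x_k|\le\varepsilon_{k,t}$ when $T_k(t-1)\ge N_k(t)$.

**LEMMA 1 (Concentration).** *For $m,y>0$, $\mathbb P(H_k(m)>y)\le2e^{-my^2}$. In particular, $\mathbb P(Z_{k,n}>y)\le2e^{-y^2}$. For $t\ge K$, $\mathbb E\,\varepsilon_{k,t}^8\lesssim N_k(t)^{-4}$.*

When demands are small, the profit lines are nearly parallel, but the noise is small as well. On the square-root scale these effects cancel, and only the price spacing remains.

**LEMMA 2 (Margin).** *Let $S\ne\emptyset$, $k\notin S$ and $h\ge0$. Then*
$$\int_{\mathbb C}|\mu_k-\mu_S|\ \mathbb I\big(|\mu_k-\mu_S|\le4x_kh+2h^2\big)\,dc\le\frac{288h^2}{g_k}.$$

### 4.1. The Target-UCB Policy

We first bound the regret caused by comparing indices. We allow any policy and any submenu, so that the bound also serves Algorithm 2.

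**PROPOSITION 1.** *Suppose that Assumption 3 holds. For any policy with $I_t=t$ for $t\le K$, any nonempty $S\subseteq\mathbb K$ and any $T\ge K$,*
$$\mathbb E\sum_{t=K+1}^T\big(\mu_S(c_t)-\mu_{I_t}(c_t)\big)\,\mathbb I\Big(I_t\in\arg\max_{k\in S}\hat\mu_{k,t}(c_t)\Big)\lesssim\xi\,\Psi(T).$$

At a fixed instance, non-inferior prices are used a linear number of times, as Zhong et al. observed for their policy. Under our policies these prices then exceed their targets and carry no bonus. This removes a factor of $\log T$.

**LEMMA 3 (Linear growth).** *Suppose that Assumption 1 holds. Under either algorithm there is $\kappa\in(0,1]$ such that $\mathbb P(T_j(t-1)<\kappa t)=\mathcal O(t^{-8/3})$ for every non-inferior $p_j$.*

**PROPOSITION 2.** *Suppose that Assumptions 1 and 3 hold. Under either algorithm, the regret incurred by choosing prices that are not tangent is $\mathcal O(\log T)$.*

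The two propositions give our first theorem.

**THEOREM 1.** *Suppose that Assumption 3 holds and Algorithm 1 is used.*

*(a) There is an absolute constant $C$ such that $\mathbf R(T)\le C\xi\,\Psi(T)$ for every menu, all demand distributions and all $T\ge K$.*

*(b) If Assumptions 1 and 2 also hold, then $\mathbf R(T)=\mathcal O(\log T)$.*

### 4.2. A Lower Bound for Every Menu

To show that $\Psi(T)$ cannot be improved, we make every second price tangent and perturb its demand up or down. If many prices are close together, several raised prices compete for the same costs, and the firm needs to find only one of them. We therefore raise each price with its own probability, chosen to keep such overlaps rare.

**THEOREM 2.** *Let the costs be i.i.d. uniform on $\mathbb C$, and suppose that $\theta=\min\{p_1-\bar c,|\mathbb C|\}>0$. For every menu, every $T\ge K$ and every policy, even one that knows $T$, there are Bernoulli demands for which*
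$$\mathbf R(T)\ge\frac{\theta^6}{6144}\,\Psi(T).$$

If adjacent prices all differ by $g$, then $\Psi(T)$ is within a factor of two of $\min\{K(T/g)^{1/3},\sqrt{KT}\}$. Theorems 1 and 2 thus have the following consequence.

**COROLLARY 1.** *In the setting of Theorem 2, the minimax regret is of order $\Psi(T)$, with constants depending only on $\theta$. For $K$ evenly spaced prices spanning a fixed range, it is of order $\min\{K^{4/3}T^{1/3},\sqrt{KT}\}$.*

For such menus, cost variation improves on the classical MAB rate $\sqrt{KT}$ exactly when $K=o(T^{1/5})$.

### 4.3. Tangent Prices and Their Regrets

We now fix the menu and remove Assumption 2 from the logarithmic bound as well.

**THEOREM 3.** *Suppose that Assumptions 1 and 3 hold and Algorithm 2 is used with $\alpha\in(1/3,1/2]$.*

*(a) $\mathbf R(T)\le C'T^\alpha$ for all demand distributions and all $T$, where $C'$ depends only on the menu, $\alpha$, $\xi$ and $\underline F$.*

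*(b) At every instance, $\mathbf R(T)=\mathcal O(\sum_{t\le T}t^{-2\alpha})$. This is $\mathcal O(T^{1-2\alpha})$ for $\alpha<1/2$ and $\mathcal O(\log T)$ for $\alpha=1/2$.*

*(c) If Assumption 2 holds, then $\mathbf R(T)=\mathcal O(\log T)$ for every such $\alpha$.*

The next theorem shows that neither (a) nor (b) can be improved while the other is kept. It applies at each tangent Bernoulli instance.

**THEOREM 4.** *Let the costs be i.i.d. uniform on $\mathbb C$. Consider any policy that does not use the horizon, and let $\overline{\mathbf R}(t)$ be the supremum of its regret at time $t$ over Bernoulli demands. Fix a Bernoulli instance that has a tangent price and all $d_j\in(0,1)$. There is $c_0>0$, depending only on this instance, such that its regret satisfies*
$$\mathbf R(T)+1\ge c_0\sum_{t=1}^T\frac1{(\overline{\mathbf R}(t)+t^{1/3})^2}\qquad\text{for all }T.$$

For $\alpha\in[1/3,1/2]$, worst-case regret $\mathcal O(T^\alpha)$ therefore forces regret of order at least $\sum_{t\le T}t^{-2\alpha}$ at these instances. Algorithm 1 attains both rates for $\alpha=1/3$, and Algorithm 2 attains them for the other values. If $\overline{\mathbf R}(T)=o(\sqrt T)$, then $\mathbf R(T)/\log T\to\infty$ at each such instance.

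## 5. Concluding Remarks

Without arm optimality, the difficulty of earning and learning with varying cost is governed by nearly tangent prices. The worst-case regret is determined by the spacing of the menu through $\Psi(T)$. A firm can secure this rate together with logarithmic regret whenever no price is tangent. It can instead secure logarithmic regret at every instance by accepting a worst case of order $\sqrt T$, or it can choose any intermediate exponent.

We have not optimized constants or tested the policies numerically. Two questions remain open: how the trade-off in section 4.3 depends on the menu, and how shape restrictions on demand change $\Psi$ for very fine menus.

## Appendix A: Known Technical Results

**(A1) Ville's inequality.** A nonnegative supermartingale starting at 1 ever reaches $u>0$ with probability at most $1/u$.

**(A2) Binomial comparison.** If each of $n$ adapted events has conditional probability at least (at most) $q$ given the past, then their count stochastically dominates (is dominated by) a Binomial$(n,q)$ variable. A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. For $u\ge6m$, it is at least $u$ with probability at most $2^{-u}$.

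**(A3) Change of measure.** Let two Bernoulli instances have the same i.i.d. costs and differ only in $d_k$, which equals $d$ in the first and $d'$ in the second. Fix a policy and let $n=\mathbb E\,T_k(t)$ in the first instance. The laws of the history up to period $t$ are within total variation distance $|d-d'|\sqrt{n/(2d'(1-d'))}$. This combines the chain rule for relative entropy, the chi-square bound on Bernoulli relative entropy, and Pinsker's inequality.

**(A4) Hardy's inequality.** For $q_t\ge0$, $\sum_{t\le T}(t^{-1}\sum_{s\le t}q_s)^2\le4\sum_{t\le T}q_t^2$.

## Appendix B: Proofs of Lemmas

Two facts are used throughout the proofs. The density bounds on $c_t$ remain valid given $\mathscr G_{t-1}$. Also, for each pair $(k,n)$, at most one period has $I_t=k$ and $T_k(t-1)=n$.

**Proof of Lemma 1.** Drop the index $k$. If $x=0$, all errors vanish, so let $x>0$. For real $\lambda$, convexity gives $\mathbb Ee^{\lambda D}\le\exp(x^2(e^\lambda-1))$. Hence
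$$\exp\big(n[\lambda\bar x_n^2-x^2(e^\lambda-1)]\big)$$
is a supermartingale. Take $w=x+y$ or $w=x-y$, and $e^\lambda=w/x$. (If $x-y\le0$, a downward deviation larger than $y$ is impossible.) If $\bar x_n$ lies beyond $w$, the bracket is at least
$$w^2\log(w/x)-x(w-x)\ge w(w-x)-x(w-x)=y^2.$$
The tail bound now follows from (A1).

Let $N=N_k(t)$. The tail bound gives $\mathbb EH(N)^8\lesssim N^{-4}$, which covers $n\ge N$. For $i\ge0$ let $m_i=2^{-i-1}N$. For $m_i\le n<2m_i$ we have $b_{k,t}(n)^2\ge5i\log2/m_i$. So the probability that $x-\bar x_n-b_{k,t}(n)>y$ for some such $n$ is at most $2\cdot2^{-5i}e^{-m_iy^2}$. This block contributes $\lesssim2^{-5i}m_i^{-4}\lesssim2^{-i}N^{-4}$ to the eighth moment. Sum over $i$. ∎

**Proof of Lemma 2.** Let $e=4x_kh+2h^2$. If $h\ge x_k$, the integral is at most $e\le6h^2$. Otherwise $e\le6x_kh$, and it suffices to show
$$|\{c\in\mathbb C:|\mu_k-\mu_S|\le e\}|\le 8e/(d_kg_k).$$
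This is trivial if $e>d_kg_k/2$. If not, take $c$ in this set and $j\in S$ with $\mu_j(c)=\mu_S(c)$. The affine function $\mu_k-\mu_j$ has absolute value at most $d_kg_k/2$ at $c$. At the point $p_j$ its absolute value is $d_k|p_k-p_j|\ge d_kg_k$. Since $|p_j-c|\le1$, its slope is at least $d_kg_k/2$ in absolute value.

The concave function $\mu_k-\mu_S$ is monotone on each of two intervals covering $\mathbb C$. On each, it stays in $[-e,e]$ over a length of at most $4e/(d_kg_k)$. ∎

**Proof of Lemma 3.** Choose $\gamma>0$ and a nondegenerate interval $J\subseteq\mathbb C$ on which $\sqrt{\mu_j}\ge\sqrt{\mu_k}+3\gamma$ for all $k\ne j$. Let $t$ be large. Since $N_k(t)\ge t^{2/3}/K$, Lemma 1 shows that, with probability $1-\mathcal O(t^{-8/3})$, the table satisfies
$$\varepsilon_{j,\lfloor t/2\rfloor}\le\gamma,\qquad \max_kH_k(t^{1/8})\le\gamma/2.$$
Condition on such a table and consider periods $s\in[t/2,t)$. Call a price *new* while it has been used fewer than $t^{1/8}$ times. Targets increase with time, so $Y_{j,s}\ge x_j-\gamma$. Every price that is not new has $Y_{k,s}\le x_k+\gamma$.

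Call $s$ a *success* if the chosen price is $p_j$ or is new. Call $s$ *blocked* if Algorithm 2 is used, $s$ is restricted, and $j\notin S_s$.

If $s$ is not blocked, the chosen price has index at least $\hat\mu_{j,s}(c_s)$. Then $c_s\in J$ implies a success, so a success has conditional probability at least $\underline F|J|$.

If $s$ is blocked, then $J\subseteq O_{j,s}$, because no member of $S_s$ is new. Moreover, $p_j$ is new. Otherwise $v_{j,s}\ge\gamma$ and $T_j(s-1)v_{j,s}^2\ge\gamma^2t^{1/8}>(\log s)^2$, so $s$ would not be restricted. It follows that $\rho_{j,s}\ge t^{-1/2}$. By (1), a success has conditional probability at least $\underline Ft^{-1/2}/K$.

New prices are chosen at most $K(t^{1/8}+1)$ times in total. By (A2), except with probability exponentially small in $\sqrt t$, the periods in $[t/2,3t/4)$ contain at least a constant times $\sqrt t$ successes. In that case $p_j$ is no longer new at the end of this range, and no period in $[3t/4,t)$ is blocked. A second application of (A2) then gives at least a constant times $t$ successes, except with exponentially small probability. All but $\mathcal O(t^{1/8})$ of them are uses of $p_j$. ∎

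## Appendix C: Proofs of Propositions

**Proof of Proposition 1.** The targets $N_k(t)$ are nonincreasing in the rank. Therefore
$$N_k(t)=t/r_k\quad\Longrightarrow\quad\Psi(t)\ge r_k\sqrt{N_k(t)}=\sqrt{r_kt}.\tag{2}$$
If instead $N_k(t)=(t/g_k)^{2/3}$, then
$$\frac1{g_kN_k(t)}=\frac{\sqrt{N_k(t)}}t.\tag{3}$$

Consider a period with a positive summand $\ell$. Let $k=I_t$, and let $i\neq k$ be the smallest index that is best in $S$ at $c_t$. Since $\hat\mu_{i,t}(c_t)\le\hat\mu_{k,t}(c_t)$,
$$\ell\le(\mu_i-\hat\mu_{i,t})(c_t)+(\hat\mu_{k,t}-\mu_k)(c_t).$$
One of these two terms is at least $\ell/2$.

*Underestimation.* If it is the first, then
$$0\le(\mu_i-\mu_{S\setminus\{i\}})(c_t)\le\ell\le4x_i\varepsilon_{i,t}.$$
Let $\mathbb C_i$ be the set of costs at which $i$ is the smallest best index in $S$. By Lemmas 1 and 2, the expected contribution of $i$ in period $t$ is
$$\lesssim\xi\min\Big\{\frac{|\mathbb C_i|}{\sqrt{N_i(t)}},\ \frac1{g_iN_i(t)}\Big\}.$$
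Use the first bound with (2) when $N_i(t)=t/r_i$, and the second with (3) otherwise. As $\sum_i|\mathbb C_i|\le1$, the sum over $i$ is $\lesssim\xi\Psi(t)/t$. Since $\Psi(t)\le(t/T)^{1/3}\Psi(T)$, the sum over $t$ is $\lesssim\xi\Psi(T)$.

*Overestimation.* If it is the second, put $h=(Y_{k,t}-x_k)^+$, $n=T_k(t-1)$ and $N=N_k(T)$. Then
$$\ell=(\mu_{S\setminus\{k\}}-\mu_k)(c_t)\le4x_kh+2h^2.$$
Because $\ell\le1$, we also have $\ell\le6h$. There are three cases.

(i) $n<N$. Here $h\le(Z_{k,n}+\sqrt{10\log(N/n)})/\sqrt n$. The expected total for price $k$ is
$$\lesssim\sqrt N\int_0^1\big(1+\sqrt{\log(1/u)}\big)u^{-1/2}\,du\lesssim\sqrt N.$$

(ii) $n\ge N=(T/g_k)^{2/3}$. The bonus is zero and $h\le H_k(N)$. By Lemmas 1 and 2 and (3), the expected total for price $k$ is $\lesssim\xi T/(g_kN)=\xi\sqrt N$.

(iii) $n\ge N=T/r_k$. Let $m$ be the largest rank among prices with $N_k(T)=T/r_k$, so that there are at most $m$ such prices. Put $y=\sqrt{m/T}$. Then $h\le y+(|\bar x_{k,n}-x_k|-y)^+$, and
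$$\sum_{n\ge1}\mathbb E(|\bar x_{k,n}-x_k|-y)^+\le\int_y^\infty\frac{2\,du}{e^{u^2}-1}\le\frac2y.$$
By (2), the expected total for all these prices is at most $6Ty+12m/y=18\sqrt{mT}\le18\Psi(T)$.

Adding the bounds proves the proposition. ∎

**Proof of Proposition 2.** If all $d_k=0$ there is no regret, so assume otherwise. Then $\mu_*>0$ in the interior of $\mathbb C$. Two profit lines coincide only if both demands vanish. Hence a price is non-inferior exactly when the convex piecewise affine function $\Delta_k$ vanishes on a nondegenerate interval. In particular, the set $S^*$ of non-inferior indices satisfies $\mu_{S^*}=\mu_*$. Also, a tangent price has a unique touching point $z$, and for some $\beta>0$,
$$\beta|c-z|\le\Delta_k(c)\le|c-z|\qquad(c\in\mathbb C).\tag{4}$$

Write $\ell_t=\Delta_{I_t}(c_t)$, $\bar H_t=\max_kH_k(\kappa t)$, and
$$\mathbf A_t=\{T_j(t-1)\ge\kappa t\text{ for all }j\in S^*\}.$$
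Lemmas 1 and 3 give $\mathbb E\bar H_t^2=\mathcal O(1/t)$ and $\mathbb P(\mathbf A_t^c)=\mathcal O(t^{-8/3})$. We record three facts.

**(F1)** *If $U\ge0$ is a function of the table, then $\mathbb E[\ell_t\,\mathbb I(\ell_t\le U)]=\mathcal O(\mathbb EU^2)$.* Each $\Delta_k$ has finitely many affine pieces, so $|\{0<\Delta_k\le y\}|=\mathcal O(y)$ uniformly in $y>0$. Now apply Assumption 3.

**(F2)** *For fixed $y>0$, the expected number of periods $K<t\le T$ with $|Y_{I_t,t}-x_{I_t}|>y$ is $\mathcal O(\log T)$.* With $k=I_t$ and $n=T_k(t-1)$, such a period requires $n\le40y^{-2}\log T$ or $|\bar x_{k,n}-x_k|>y/2$. The latter events have probabilities summable in $n$.

**(F3)** *For large $t$, on $\mathbf A_t$, we have $\ell_t\le2\bar H_t+3(Y_{I_t,t}-x_{I_t})^+$.* On this event each $j\in S^*$ belongs to $S_t$ and has no bonus. So $|Y_{j,t}-x_j|\le\bar H_t$ and $|\hat\mu_{S^*,t}-\mu_*|\le2\bar H_t$. Under either algorithm, the chosen price has index at least $\hat\mu_{S^*,t}(c_t)$. With $h=(Y_{I_t,t}-x_{I_t})^+$, this gives $\ell_t\le2\bar H_t+2h+h^2$. The claim follows if $h\le1$, and it is trivial otherwise.

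Now let $t$ be large and let $\mathbf A_t$ hold. If $I_t\in S^*$, then (F3) gives $\ell_t\le5\bar H_t$. If $I_t=k$ with $\min\Delta_k>0$, then either $\ell_t\le5\bar H_t$ or $Y_{k,t}-x_k\ge\min\Delta_k/5$. By (F1) and (F2), these periods contribute $\mathcal O(\log T)$. The events $\mathbf A_t^c$ contribute $\mathcal O(1)$. ∎

## Appendix D: Proofs of Theorems

**Proof of Theorem 1.** For $T\ge K$ every $N_k(T)$ is at least 1, so the first $K$ periods cost at most $K\le\Psi(T)$. Part (a) now follows from Proposition 1 with $S=\mathbb K$. Part (b) follows from Proposition 2. ∎

**Proof of Theorem 2.**

*Step 1: sample sizes.* If $\sum_k(T/g_k)^{2/3}\le T$, let $\nu_k=(T/g_k)^{2/3}$. Otherwise let $\nu_k=\min\{(T/g_k)^{2/3},\lambda\}$, where $\lambda\ge T/K$ is chosen so that $\sum_k\nu_k=T$. In both cases $1\le\nu_k\le(T/g_k)^{2/3}$ and $\sum_k\nu_k\le T$.

Let $V=\sum_k\sqrt{\nu_k}$. In the first case $\Psi(T)\le V$. In the second, the prices with $(T/g_k)^{2/3}>\lambda$ have ranks $1,\dots,m$ for some $m$ with $m\lambda\le T$. Then $V\ge T/\sqrt\lambda\ge\sqrt{mT}$, and $\Psi(T)\le2\sqrt{mT}+V\le3V$. So either the odd indices or the even indices form a set $\mathbb B$ with
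$$\sum_{k\in\mathbb B}\sqrt{\nu_k}\ge\Psi(T)/6.\tag{5}$$

*Step 2: a base instance.* Put $\nu_0=\nu_{K+1}=0$. Choose $\underline c=y_0\le y_1\le\dots\le y_K=\bar c$ with
$$y_{k-1}=y_k\quad(k\in\mathbb B),\qquad y_j-y_{j-1}\ge|\mathbb C|\,\frac{\nu_{j-1}+\nu_{j+1}}{2T}\quad(j\notin\mathbb B).$$
This is possible because $\sum_k\nu_k\le T$. Define $d_1^0=1/2$ and $d_{k+1}^0=d_k^0(p_k-y_k)/(p_{k+1}-y_k)$. Each ratio is at least $(p_k-\bar c)/(p_{k+1}-\bar c)$, so $d_k^0\in[\theta/2,1/2]$ by telescoping. The corresponding profit lines satisfy
$$\mu_{k+1}^0(c)-\mu_k^0(c)=(d_k^0-d_{k+1}^0)(c-y_k),\qquad0<d_k^0-d_{k+1}^0\le\frac{p_{k+1}-p_k}{2\theta}.$$
Hence $p_k$ is optimal on $[y_{k-1},y_k]$, and the prices outside $\mathbb B$ attain $\mu_*^0$ everywhere.

For $k\in\mathbb B$ define
$$\delta_k=\frac\theta{4\sqrt{\nu_k}},\qquad w_k=\frac{\theta^3\nu_k}{4T},\qquad a_k(c)=\big(\mu_k^0(c)+\delta_k(p_k-c)-\mu_*^0(c)\big)^+.$$
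The set $J_k=\{c\in\mathbb C:a_k(c)>0\}$ is an interval on which $a_k$ is concave. Since $a_k\le\delta_k$ and $a_k(y_k)\ge\theta\delta_k$,
$$\theta\delta_k|J_k|/2\le\int_{\mathbb C}a_k\le\delta_k|J_k|.\tag{6}$$

Let $p_j$ be a nearest neighbor of $p_k$, so that $j\notin\mathbb B$. Let $E_k$ be the subinterval of $[y_{j-1},y_j]$ that has length $w_k$ and endpoint $y_k$. By the choice of the $y$'s, these intervals exist and have disjoint interiors. On $E_k$, using $\nu_k^{3/2}\le T/g_k$,
$$\mu_*^0-\mu_k^0\le\frac{g_kw_k}{2\theta}\le\frac{\theta\delta_k}2.$$
Thus $E_k\subseteq J_k$.

*Step 3: a prior.* Put $\eta=\theta/16$ and $q_k=\eta w_k/|J_k|\le\eta$. For $k\in\mathbb B$, draw independent $\omega_k\sim\text{Bernoulli}(q_k)$ and set $d_k=d_k^0+(2\omega_k-1)\delta_k\in[\theta/4,3/4]$. Keep the other demands at their base values. Then $\mu_*=\mu_*^0+\max_{k\in\mathbb B}\omega_ka_k$. Define
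$$\bar a_k=\frac1{|\mathbb C|}\int_{\mathbb C}a_k,\qquad\Gamma_k=q_kT\bar a_k,\qquad Q_k=\frac{q_kT\delta_k|J_k|}{|\mathbb C|}=\frac{\eta\theta^4\sqrt{\nu_k}}{16|\mathbb C|}.$$
By (6), $\theta Q_k/2\le\Gamma_k\le Q_k$.

*Step 4: the oracle's gain over $\mu_*^0$.* A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. The oracle's expected gain is therefore at least
$$\sum_k\Gamma_k-\frac T{|\mathbb C|}\sum_{j<k}q_jq_k\min\{\delta_j,\delta_k\}\,|J_j\cap J_k|,$$
with indices in $\mathbb B$. Charge each intersecting pair to a member $k$ with the longer interval. Its partners $j$ have $E_j\subseteq J_j$ inside the interval concentric with $J_k$ and three times as long. Summing over these partners,
$$\sum_jq_j|J_j\cap J_k|\le\eta\sum_j|E_j|\le3\eta|J_k|.$$
So the oracle gains at least $(\theta/2-3\eta)\sum_kQ_k$.

*Step 5: the policy's gain over $\mu_*^0$.* Prices outside $\mathbb B$ yield no positive gain. Fix $k\in\mathbb B$ and condition on the other bits. Let $n$ be the expected value of $T_k(T)$ when $\omega_k=0$. In that case each use of $p_k$ loses at least $\theta\delta_k$.

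When $\omega_k=1$, the expected gain from $p_k$ is at most the expectation of $\sum_t\phi_t$, where $\phi_t=\mathbb E[a_k(c_t)\mathbb I(I_t=k)\mid\mathscr F_{t-1}]$. The variable $\phi_t$ lies in $[0,\bar a_k]$ and is the same function of the history for both values of $\omega_k$. When $\omega_k=0$, the expectation of $\sum_t\phi_t$ is at most $\delta_kn$. By (A3), when $\omega_k=1$ it is at most $\delta_kn+T\bar a_k\delta_k\sqrt{32n/\theta}$. The expected gain from $p_k$ is thus at most
$$q_k\delta_kn+\Gamma_k\delta_k\sqrt{\frac{32n}\theta}-(1-q_k)\theta\delta_kn\ \le\ \delta_k\Big(Q_k\sqrt{\frac{32n}\theta}-\frac{\theta n}2\Big).$$
Maximizing over $n\ge0$ bounds this by
$$\frac{16\delta_kQ_k^2}{\theta^2}=\frac{\eta\theta^3}{4|\mathbb C|}\,Q_k\le\eta Q_k.$$

The regret averaged over the prior is the oracle's gain minus the policy's gain. It is at least
$$(\theta/2-4\eta)\sum_{k\in\mathbb B}Q_k\ge\frac{\theta^6}{1024}\sum_{k\in\mathbb B}\sqrt{\nu_k}.$$
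Now apply (5). ∎

**Proof of Theorem 3.** Part (c) follows from Proposition 2.

*Part (a).* Here $\lesssim$ hides constants depending only on the menu, $\alpha$, $\xi$ and $\underline F$. We discard an initial number of periods that depends only on the menu, so that $t>K$ and $t^{3/4}\ge\max_kN_k(t)$. Let $\varepsilon_t=\max_k\varepsilon_{k,t}$. By Lemma 1, $\mathbb E\varepsilon_t^2\lesssim t^{-2/3}$.

Unrestricted periods contribute $\lesssim T^{1/3}$ by Proposition 1. In a restricted period, $I_t$ maximizes the index over $S'=S_t\cup\{I_t\}$, and
$$\Delta_{I_t}\le(\mu_{S'}-\mu_{I_t})+\sum_{k\notin S_t}(\mu_k-\mu_{S_t})^+.$$
Applying Proposition 1 to each possible $S'$ shows that the first term contributes $\lesssim T^{1/3}$. It remains to fix $S\ne\emptyset$ and $k\notin S$, put $u=(\mu_k-\mu_S)^+$, and bound the expected sum of $u(c_t)$ over restricted periods with $S_t=S$.

Let $\sigma=\max_{\mathbb C}(\sqrt{\mu_k}-\sqrt{\mu_S})$, which we may assume positive. Then $u\le2x_k\sigma$, and Lemma 2 gives $\int u\lesssim\sigma^2$. Periods with $\sigma\le2\varepsilon_t$ or $\sigma^2\le t^{\alpha-1}$ therefore contribute
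$$\lesssim\sum_{t\le T}(t^{-2/3}+t^{\alpha-1})\lesssim T^\alpha.$$
Call the remaining restricted periods with $S_t=S$ *active*. Whether $t$ is active is determined by $\mathscr G_{t-1}$.

In an active period, $\sqrt{\hat\mu_{k,t}}\ge\sqrt{\mu_k}-\varepsilon_t$ and $\sqrt{\hat\mu_{S,t}}\le\sqrt{\mu_S}+\varepsilon_t$. So $u\le4x_k\varepsilon_t$ outside $O_{k,t}$. By Lemma 2, costs outside $O_{k,t}$ contribute $\lesssim\sum_t\mathbb E\varepsilon_t^2\lesssim T^{1/3}$. For the other costs, (1) gives
$$\int_{O_{k,t}}u\lesssim\min\{\sigma^2,\sigma|O_{k,t}|\}\lesssim\Big(\frac{\sigma^2}{\rho_{k,t}}+\sigma\Big)\mathbb P(I_t=k\mid\mathscr G_{t-1}).$$
It thus suffices to show that
$$\mathbb E\sum_{t\le T\text{ active}}\Big(\frac{\sigma^2}{\rho_{k,t}}+\sigma\Big)\mathbb I(I_t=k)\lesssim T^\alpha.\tag{7}$$

Let $t$ be active and $n=T_k(t-1)$. Then $v_{k,t}\ge\sigma-\varepsilon_t-Z_{k,n}/\sqrt n\ge\sigma/2-Z_{k,n}/\sqrt n$, so
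$$1+n\sigma^2\le8(1+nv_{k,t}^2)(1+Z_{k,n}^2).\tag{8}$$
Since $\sigma^2>t^{\alpha-1}$, we have $\max\{t^\alpha,nt^{2\alpha-1}\}\le T^\alpha(1+n\sigma^2)$ and $1/\sigma\le T^{(1-\alpha)/2}$. Since $t$ is restricted, $nv_{k,t}^2\le(\log T)^2$. Using the cube of (8) for the first term and its square for the second,
$$\frac{\sigma^2}{\rho_{k,t}}+\sigma\lesssim\Big(T^\alpha+T^{(1-\alpha)/2}\big(1+(\log T)^2\big)^2\Big)(1+Z_{k,n}^2)^3\frac{\sigma^2}{(1+n\sigma^2)^2}.$$
The first factor is $\lesssim T^\alpha$ because $\alpha>1/3$. The second has bounded expectation. Each $n$ occurs at most once in (7), and $\sum_{n\ge1}\sigma^2/(1+n\sigma^2)^2\le1$. This proves (7).

*Part (b).* We use the notation and facts from the proof of Proposition 2. By that proposition, only tangent prices remain to be considered.

*Step 1: $\mathbb P(k\in S_t)=\mathcal O(1/t)$ for $k\notin S^*$.* Let $t$ be large and $t'=t^{3/4}/2$. By Lemmas 1 and 3, with probability $1-\mathcal O(t^{-5/4})$, the event $\mathbf A_s$ holds for all $s\in[t',t]$ and $\bar H_{t'}\le t^{-1/3}$.

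On this event, consider a use of $p_k$ in a period $s<t$ with $T_k(s-1)\ge t'$. Then $s\ge t'$ and the bonus is zero, so (F3) gives $\Delta_k(c_s)\le5t^{-1/3}$. If $k\in S_t$, there are at least $t'-1$ such uses. But the set $\{\Delta_k\le5t^{-1/3}\}$ has length $\mathcal O(t^{-1/3})$. The number of costs that fall in it before $t$ is dominated by a binomial variable with mean $\mathcal O(t^{2/3})$. The claim follows from (A2).

*Step 2: a good event.* Let $\mathbf B_t$ be the event that $\mathbf A_t$ holds, $S_t=S^*$, $\bar H_t\le t^{-3/8}$, and $Z_{k,n}\le\frac12\log t$ for all $k$ and all $n\le t$. By Step 1 and Lemmas 1 and 3, $\mathbb P(\mathbf B_t^c)=\mathcal O(1/t)$. The complements therefore contribute $\mathcal O(\log T)$.

Let $t$ be large and let $\mathbf B_t$ hold. For $k\notin S^*$ and $n=T_k(t-1)<t^{3/4}$, we have $\sqrt{\hat\mu_{S^*,t}}\ge\sqrt{\mu_k}-\bar H_t$. Hence
$$\sqrt n\,v_{k,t}\le Z_{k,n}+\sqrt n\,\bar H_t\le Z_{k,n}+1\le\log t.$$
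So the period is restricted. With $\Lambda_{k,n}=(1+(Z_{k,n}+1)^2)^3$, we also obtain
$$\rho_{k,t}\le\frac{\Lambda_{k,n}}{\max\{t^\alpha,nt^{2\alpha-1}\}}.\tag{9}$$

*Step 3: the location of the window.* Suppose that a tangent price $p_k$ is chosen on $\mathbf B_t$, and take $z$ and $\beta\le1$ from (4). By (F2), at a total cost of $\mathcal O(\log T)$, we may assume $|Y_{k,t}-x_k|\le\beta/6$. Then $|Y_{k,t}^2-d_k|\le\beta/2$. We have
$$\hat\mu_{k,t}(c)-\hat\mu_{S^*,t}(c)=-\Delta_k(c)+(Y_{k,t}^2-d_k)(p_k-c)+(\mu_*-\hat\mu_{S^*,t})(c),$$
and the last term is at most $2\bar H_t$ in absolute value. Comparing the values at $\hat z_{k,t}$ and at $z$ gives
$$\beta|\hat z_{k,t}-z|\le\tfrac\beta2|\hat z_{k,t}-z|+4\bar H_t.$$
Since $c_t\in W_{k,t}$, (4) yields $\ell_t\le\rho_{k,t}+8\bar H_t/\beta$. By (F1), periods with $\ell_t\le16\bar H_t/\beta$ contribute $\mathcal O(\log T)$. In the others, $\ell_t\le2\rho_{k,t}$.

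*Step 4: the width of the window.* Consider these last periods and put $M=t^{1-\alpha}$. If $n\le M$, then (9) gives $\ell_t\le2\Lambda_{k,n}n^{-\alpha/(1-\alpha)}$. The expected total is of order at most
$$\sum_{n\le T^{1-\alpha}}n^{-\alpha/(1-\alpha)}=\mathcal O\Big(\sum_{t\le T}t^{-2\alpha}\Big).$$
If $n>M$, then (9) gives $\ell_t\le U_t$, where $U_t=2t^{-\alpha}\sup_{n\ge M}\Lambda_{k,n}M/n$ is a function of the table. For $2^iM\le n<2^{i+1}M$ we have $Z_{k,n}^2\le2^{i+1}MH_k(2^iM)^2$. By Lemma 1, each moment of this bound is bounded uniformly in $i$ and $M$. Hence
$$\mathbb EU_t^2=\mathcal O\Big(t^{-2\alpha}\sum_{i\ge0}4^{-i}\Big)=\mathcal O(t^{-2\alpha}).$$
Apply (F1) and sum over $t$. Since $\log T\le\sum_{t\le T}t^{-2\alpha}$, part (b) follows. ∎

**Proof of Theorem 4.** Here $\gtrsim$ hides positive constants depending only on the fixed instance. Let $p_k$ be tangent, with $z$ and $\beta$ as in (4). Put $q_t=\mathbb P(I_t=k)$ and $n_t=\sum_{s\le t}q_s$ in this instance.

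We first bound the cost of experimentation. For $y>0$, the expected regret in period $t$ is at least $\beta y(q_t-2y/|\mathbb C|)$. Take $y=q_t|\mathbb C|/4$ and apply (A4):
$$\mathbf R(T)\ge\frac{\beta|\mathbb C|}8\sum_{t\le T}q_t^2\ge\frac{\beta|\mathbb C|}{32}\sum_{t\le T}\Big(\frac{n_t}t\Big)^2.\tag{10}$$

Next we bound $n_t$ from below. Since $\mu_k(z)=\mu_*(z)\ge d_K(p_K-z)>0$, the number $a=(p_k-z)/2$ is positive. Fix $t$ and form a second instance by raising $d_k$ by $\delta=\delta_0/\sqrt{n_t+1}$. By (A3), a sufficiently small constant $\delta_0$ keeps $d_k+\delta<1$ and makes the total variation distance between the histories up to $t$ at most $1/2$.

In the second instance, $p_k$ beats every other price by at least $2a\delta$ at $z$. Slopes differ by at most 1, so it wins by at least $a\delta$ on $J=\{c\in\mathbb C:|c-z|\le a\delta\}$. This set has probability $\pi\ge a\delta$.

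The variable $\mathbb P(c_s\in J,I_s=k\mid\mathscr F_{s-1})$ lies in $[0,\pi]$ and is the same function of the history in both instances. In the second instance, the expected number of periods $s\le t$ with $c_s\in J$ and $I_s=k$ is therefore at most $n_t+t\pi/2$. Consequently
$$\overline{\mathbf R}(t)\ge a\delta\,(ta\delta/2-n_t).$$
If $n_t\ge ta\delta/4$, then $n_t+1\gtrsim t^{2/3}$. Otherwise $\overline{\mathbf R}(t)\ge ta^2\delta^2/4$, so $n_t+1\gtrsim t/\overline{\mathbf R}(t)$. In both cases
$$\frac{n_t+1}t\gtrsim\frac1{\overline{\mathbf R}(t)+t^{1/3}}.$$
Square this inequality and sum over $t$. The theorem follows from $(n_t+1)^2\le2n_t^2+2$, the convergence of $\sum_tt^{-2}$, and (10). ∎
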